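\documentclass[11pt,letterpaper]{article}
\usepackage[hmargin=0.875in,vmargin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate]{label=(\alph*),leftmargin=*,itemsep=1pt,topsep=2pt}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cov}{\mathrm{C}}
\newcommand{\Gd}{\Gamma_{\mathrm{det}}}

\title{What Does It Cost Not to Know How Wrong a Predicted Group Is?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Dantzig--Wolfe bound of a program with $k$ constraint families may improve only when a hidden group of $w$ families is convexified, while one evaluation can test at most $s$ families. Lian et al.\ proved that, for fixed $s$ and $w$, a prediction that misses $e$ members leads to the group in $\Theta(k^e)$ evaluations, and that not knowing $e$ is asymptotically free. We let all parameters vary and allow predictions of any size. We determine, up to absolute constants, the factor that randomized search loses by not knowing $e$. For a prediction of $w\le k/2$ families, it is $\Theta\bigl(\sqrt{1+w^2/(k+w(s-w))}\bigr)$, and for $s=o(k)$ it tends to one if and only if $w=o(\sqrt k)$. For deterministic search, the same order holds when $s-w$ is bounded and within a factor $O(1+\log\binom sw)$ in general, and the loss vanishes when $ws=o(k)$. We also determine the leading constant of the randomized cost for every fixed $e$. This constant was open even for fixed $s$ and $w$, and it can exceed the previous lower bound.
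\end{abstract}

\section{Introduction}

A Dantzig--Wolfe (DW) reformulation \citep{DW} tightens the relaxation of a mixed-integer program by convexifying some of its constraint families. Testing one choice takes a column generation run, and only choices with few families are tractable. If a group of families raises the bound only when all its members are chosen, the tests give no hint of the group until one of them contains it. A prediction, for example from a language model, can shorten this search. Its user does not know how wrong it is.

\citet{Lian} analyze this problem for $k$ families, a budget of $s$ families per evaluation, a hidden group of $w$ families, and a prediction of $w$ families that misses $e$ members of the group. Their main result, Theorem~2 of their paper, gives a staged search that tries $0,1,2,\dots$ misses in turn. For fixed $s$ and $w$ and $k\to\infty$, it takes $(1+o(1))\,v_e\binom{k-w}{e}$ evaluations, with an explicit constant $v_e$, and no deterministic method that knows $e$ does asymptotically better. In this sense, robustness has no price. For randomized methods, the theorem gives a lower bound that is smaller by a factor of at least two.

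Fixed parameters hide a difficulty. They make each stage longer than the previous one by a factor of order $k$, so only the last stage matters. Once $w$ reaches $\sqrt k$, many numbers of misses are about equally expensive, and a method has to divide its evaluations among them. One evaluation can also serve several numbers of misses, which separate stages do not exploit. How much is it then worth to know $e$? We make three contributions.
\begin{itemize}[leftmargin=*,itemsep=1pt,topsep=2pt]
\item \textbf{The price of robustness.} For all $k$, $s$, and $w$ and every size of the prediction, we determine up to absolute constants the factor that randomized methods lose by not knowing $e$ (Theorem~\ref{thm:price}). For a group and a prediction of $k/4$ families, it has order $\sqrt k$ when $s=w$, has order $k^{1/4}$ when $s=w+\sqrt k$, and is bounded when $s\ge2w$. A new threshold search attains it. The deterministic version of this search is always within a factor $O(k^{3/2})$ of the best method that knows $e$, whereas the guarantee of the staged search can be too large by a factor exponential in $k$.
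\item \textbf{The range without a price.} For a prediction of $w$ families and $s=o(k)$, randomized methods lose only a factor $1+o(1)$ if and only if $w=o(\sqrt k)$. Deterministic methods lose only $1+O(ws/k)$ when $ws=o(k)$ (Theorem~\ref{thm:free}).
\item \textbf{The randomized constant.} We close the gap between the upper and the lower bound for randomized methods. The leading constant is the value of a convex quadratic program, and we characterize when the lower bound of \citet{Lian} is tight (Theorem~\ref{thm:const}). Only $e$ has to be fixed in this result.
\end{itemize}

\section{Related Literature}

\paragraph{Searching with an unreliable prediction.}
The model is due to \citet{Lian}, and we know of no later improvement of their bounds. We reuse their counting bound and their idea of charging an evaluation to the sets of $e$ unpredicted families inside it. \citet{ALP} find optimal tradeoffs between consistency and robustness in randomized search games, including box search. Our model with $s=w$ is box search with unit costs, but we ask for a guarantee at every size of the error. \citet{BDS} use noisy predictions to speed up exhaustive search over subsets. Doubling a guess of an unknown cost is standard; see, for example, \citet{LSZ}. Our price is analogous to the minimax regret of universal coding \citep{Shtarkov}, which also counts the members of a parametric family that must be treated separately.

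\paragraph{Covering designs.}
Let $\cov(v,b,t)$ be the least number of $b$-subsets of a $v$-set that cover its $t$-subsets. It is at least $\binom vt/\binom bt$, and greedy covering exceeds this by a factor of at most $1+\ln\binom bt$ \citep{Stein,Lovasz}. The factor is $1+o(1)$ for fixed $b$ and $t$ \citep{Rodl} and for fixed $t$ and $b=o(v)$ \citep{Kuzjurin}. It is bounded when $b-t$ is bounded \citep{Pikhurko}. We use these results and prove no new bound on $\cov(v,b,t)$. Our comparison of consecutive deterministic costs adapts the argument of \citet{Schonheim}.

\paragraph{Min-sum ordering.}
With known $e$, the randomized cost is the value of a min-sum set cover problem \citep{FLT}. We solve it asymptotically by reducing it to the scheduling of chains of jobs. The convex envelopes and the order by slopes that we use come from \citet{Smith} and \citet{Sidney}; see \citet{GW} for their geometry and \citet{FLV} for their use in search.

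\section{Search with a Predicted Set}

Let $F$ be the set of $k$ families, and let $2\le w\le s<k$. The gain $g(T)$ of a set $T\subseteq F$ is the increase of the bound when $T$ is convexified. For every set $W$ of $w$ families, some binary program has the gain $g(T)=\frac12[W\subseteq T]$ \citep[Theorem~1(a)]{Lian}. We call $W$ the group. A method knows $w$ and queries sets of at most $s$ families. Its cost $N(W)$ is the position of its first query that contains $W$. All earlier answers are zero, so a method is a sequence of queries, possibly random. Enlarging a query never raises the cost, so we take every query to have exactly $s$ families.

A prediction is a set $P\subseteq F$ with $1\le p=|P|<k$, and we write $n=k-p$. \emph{Level $e$} consists of the groups with $e=|W\setminus P|$ misses, and $e$ always ranges over the nonempty levels. The \emph{type} of a query $T$ is $a=|T\cap P|$, so that $\max(0,s-n)\le a\le\min(p,s)$. A query of type $a$ contains the share $\pi_e(a)$ of level $e$, where
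\[
\pi_e(a)=\frac{\binom a{w-e}\binom{s-a}e}{\binom p{w-e}\binom ne},\qquad\text{and we put}\qquad L_e=\frac1{\max_a\pi_e(a)} .
\]
The maximum is over the types. For $p=w$ and $s\le n$, this is the number $L_e$ of \citet{Lian}.

\begin{definition}[price of robustness]
Let $R_e$ be the least worst-case expected cost of a randomized method on level $e$, and let $D_e$ be the least worst-case cost of a deterministic method on it. The randomized and the deterministic price of robustness are
\[
\Gamma=\inf_{\text{randomized}}\ \max_W\frac{\E N(W)}{R_{|W\setminus P|}},\qquad
\Gd=\min_{\text{deterministic}}\ \max_W\frac{N(W)}{D_{|W\setminus P|}} .
\]
\end{definition}

Thus $R_e$ and $D_e$ are the costs of methods that know $e$. With $\lambda=1+\ln\binom sw$, standard arguments (Lemma~\ref{lem:known}) give
\begin{equation}\label{eq:known}
L_e/2<R_e\le L_e\le D_e\le\lambda L_e .
\end{equation}
In this notation, Theorem~2(c) of \citet{Lian} gives $\Gd\to1$ for fixed $s$ and $p=w$.

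\section{The Cost of Not Knowing the Misses}

The price depends on the parameters through one number. Let $\bar p=\min(p,k-p)$, $\bar w=\min(w,k-w)$, and
\[
\Lambda=\sqrt{1+\frac{\bar p\,\bar w}{k+\bar p\,(s-w)}} .
\]

\begin{theorem}[price of robustness]\label{thm:price}
Let $2\le w\le s<k$ and $1\le p<k$. Then $\Lambda/200\le\Gamma\le2200\,\Lambda$. More precisely:
\begin{enumerate}
\item \emph{Threshold search.} Without knowing $e$, Algorithm~\ref{alg} finds every group with $e$ misses at expected cost at most $1100\,\Lambda L_e$.
\item \emph{Lower bound.} For every randomized method, there are $e$ and a group with $e$ misses on which its expected cost is at least $\Lambda L_e/200$.
\item \emph{Deterministic methods.} One deterministic method costs at most $480\,\lambda\Lambda L_e$ on every level $e$, and $\Lambda/(200\lambda)\le\Gd\le480\,\lambda\Lambda$. Moreover, $D_e=\Theta(L_e)$ and $\Gd=\Theta(\Lambda)$ with constants that depend only on $s-w$.
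\end{enumerate}
\end{theorem}

The formula compares two variances. The number of misses of a random group has variance of order $\bar p\bar w/k$. Among the groups inside a random query, its variance is on average at most $\bar p(s-w)/k$. A query therefore serves only about a share $1/\Lambda$ of the typical levels, and a method that knows $e$ can skip the other queries. This gives (b). Part (a) says that no other set of levels, however atypical, forces a larger loss. Appendix~\ref{app:price} proves the theorem.

For comparison, let $p=w$ and $s\le n$. The guarantee of the staged search for $e=w$ is the number of queries in all its stages. These queries cover every group, so their number is at least $\binom kw/\binom sw\ge\exp(w^2/k)\,L_w$. Part (c) replaces this exponential factor by $O(\lambda\Lambda)=O(k^{3/2})$.

\paragraph{When robustness is free.}
Theorem~\ref{thm:price} does not distinguish a bounded price from a price that tends to one. For predictions of the size of the group, the next theorem does.

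\begin{theorem}[range without a price]\label{thm:free}
Let $p=w$.
\begin{enumerate}
\item \emph{Randomized methods.} Let $1\le m\le w$ and $\varepsilon=(s+m^2)/k\le1/16$. One method has expected cost at most $(1+O(\varepsilon\log(1/\varepsilon)))R_e$ on every level $e\le m$, with an absolute implied constant.
\item \emph{Deterministic methods.} One deterministic method costs at most $\bigl(1-\frac{es}{k-w-s}\bigr)^{-1}D_e$ on every level $e$ with $es<k-w-s$. Hence $\Gd=1+O(ws/k)$ when $ws=o(k)$.
\item \emph{Threshold.} Along every sequence of parameters with $s=o(k)$, $\Gamma\to1$ if and only if $w=o(\sqrt k)$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) rest on the rapid growth of $L_e$ and $D_e$ in $e$. For $D_e$, we obtain this growth by turning a covering of one level into a much smaller covering of the previous level, without knowing the size of either. For (c), we exhibit two levels of comparable cost such that no query is efficient on both. Appendix~\ref{app:free} contains the proof.

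\paragraph{The leading constant.}
Inequality~\eqref{eq:known} leaves a factor of two in $R_e$. The constant $v_e$ of \citet{Lian} is the least weight of a cover of the $(w-e)$-subsets of $P$. An expected cost also depends on the order in which a cover is used.

\begin{definition}[ordered cover]
Let $e\ge1$. An ordered cover is a sequence $\kappa=(A_1,\dots,A_m)$ of subsets of $P$, of at most $s-e$ families each, that together contain all $(w-e)$-subsets of $P$, where each member contains such a subset that no earlier member contains. A member $A$ has weight $\binom{s-|A|}e^{-1}$. Let $c_j$ be the weight of the first $j$ members, and let $q_j$ be the share of the $(w-e)$-subsets that they contain. Let $\Phi_\kappa$ be the lower convex envelope of the points $(q_j,c_j)$, $0\le j\le m$, and let $S_\kappa(z)$ be the length of the part of $[0,1]$ on which its slope exceeds $z$. Define
\[
v_e=\min_\kappa\Phi_\kappa(1),\qquad
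\rho_e=\frac12\min_\mu\int_0^\infty\Bigl(\sum_\kappa\mu_\kappa S_\kappa(z)\Bigr)^2dz ,
\]
where $\mu$ ranges over the probability distributions on the finitely many ordered covers.
\end{definition}

\begin{theorem}[randomized constant]\label{thm:const}
Let $e\ge1$ and $s\le n$.
\begin{enumerate}
\item \emph{Lower bound.} $R_e\ge\rho_e\binom ne\ge L_e/2$. The second inequality is an equality if and only if $v_e\binom ne=L_e$.
\item \emph{Asymptotics.} For fixed $e$ and $s/n\to0$, uniformly in $w$ and $p$,
\[
R_e=(1+o(1))\,\rho_e\binom ne,\qquad D_e=(1+o(1))\,v_e\binom ne .
\]
For $p=w$, both costs are attained by methods that do not know $e$.
\item \emph{A strict case.} For $p=w=3$, $s=6$, and $e=2$,
\[
\frac{L_2}{2\binom n2}=\frac18<\rho_2=\frac{23}{180}<\frac2{15}=\frac{v_2}2 .
\]
\end{enumerate}
\end{theorem}

In case (c), the lower bound of \citet{Lian} is thus not tight, and the randomized cost is less than half the deterministic cost. The formula for $D_e$ is their argument combined with the coverings of \citet{Kuzjurin}. What is new in (b) is the formula for $R_e$ and, for growing $s$ and $w$, that $e$ need not be known. Appendix~\ref{app:const} proves the theorem.

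\section{The Threshold Search}

Treating each level separately wastes evaluations. The threshold search instead draws its queries from a pool that serves one level and all levels with fewer misses. Call level $e$ \emph{favorable} for $P$ if $(w-e)/w\ge(p+1)/(k+2)$. Its \emph{pool} consists of all $s$-sets of type at least
\[
a_e=\min\bigl\{p,\ s,\ \lfloor(w-e)(s+1)/w\rfloor\bigr\}.
\]

\begin{proposition}[one pool for many levels]\label{prop:pool}
Let level $e$ be favorable, and let $T$ be uniform on its pool. Every group with at most $e$ misses lies in $T$ with probability at least $1/(60\Lambda L_e)$.
\end{proposition}

A very poor prediction is informative through its complement. Replacing $P$ by $F\setminus P$ renames level $e$ as $w-e$ and changes neither its value $L$ nor $\Lambda$. Since $(p+1)+(n+1)=k+2$, every level is favorable for $P$ or for $F\setminus P$. Algorithm~\ref{alg} uses both sets and doubles a guess of the cost. It never lists a pool: a draw chooses a type and then a uniform set of that type.

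\begin{algorithm}[ht]
\caption{Threshold search}\label{alg}
\begin{algorithmic}[1]
\FOR{rounds $j=0,1,2,\dots$}
\FOR{each of $P$ and $F\setminus P$ in the role of the prediction}
\IF{some favorable level has $L_e\le2^j$}
\STATE take the largest such $e$
\STATE query $\lceil90\Lambda2^j\rceil$ independent uniform members of its pool
\ENDIF
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Discussion}

\paragraph{Consequences for choosing a decomposition.}
Slack in the budget substitutes for knowledge of the error. If $s\ge2w$, then $\Lambda\le\sqrt2$, so the randomized price is bounded for every group size and every prediction, including a long list of candidate families. The searches also apply to an arbitrary program that has a best set of $w$ families within the budget. Gains are nondecreasing, so each query that contains this set is again a best set.

\paragraph{Scope.}
The methods know $w$, and the numerical constants are not optimized. The deterministic results are less complete than the randomized ones. For unbounded $s-w$, we determine $\Gd$ in general only within a factor $O(\lambda)$, and we do not know whether Theorem~\ref{thm:free}(c) holds for $\Gd$. The leading constant of $R_e$ for growing $e$ also remains open. We report no experiments.

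\section{Conclusion}

Not knowing the number of misses costs a randomized search the factor $\Theta(\Lambda)$ for all parameters. For a prediction of the size of the group and a budget $s=o(k)$, this factor tends to one exactly when the group has $o(\sqrt k)$ families. For every fixed number of misses, the deterministic and the randomized cost are now both known to first order in this budget range.

\appendix

\section{Proofs for the Price of Robustness}\label{app:price}

A \emph{sample for level $e$} is a uniform query of a fixed type that maximizes $\pi_e$. By symmetry, it contains each group of the level with probability $1/L_e$. We use the theorem of \citet{Stein} and \citet{Lovasz} in the following form. If a random query contains each group of a collection with probability at least $1/J$, then at most $\lambda J$ queries cover the collection.

\begin{lemma}[known misses]\label{lem:known}
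\leavevmode
\begin{enumerate}
\item If every query contains at most a share $1/J$ of a collection of groups, then every method has expected cost more than $J/2$ on a uniform member of the collection.
\item The inequalities \eqref{eq:known} hold.
\item $R_e$ is the least average cost of a deterministic method on level $e$. Some method satisfies $\E N(W)=R_e$ and $\Pr[N(W)>j\lceil2L_e\rceil]\le2^{-j}$ for all $W$ in the level and all integers $j\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The expected cost is $\sum_{t\ge0}\Pr[N>t]\ge\sum_{t\ge0}(1-t/J)^+>J/2$.

(b) The four inequalities follow from (a), independent samples, counting, and the Stein--Lov\'asz theorem, in this order.

(c) The least average is attained, because only finitely many sequences remain after we delete the queries that contain no new group. By averaging, it is at most $R_e$. Apply uniform permutations of $P$ and of $F\setminus P$ to an optimal sequence. The cost of each fixed group is then distributed as the cost $N$ of a uniform group under that sequence, so the least average equals $R_e$. Whenever $\Pr[N>t]>0$, we have $\E[N-t\mid N>t]\le L_e$, since otherwise switching to independent samples after query $t$ would lower the average. Markov's inequality, applied $j$ times, gives the tail bound.
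\end{proof}

\begin{lemma}[doubling]\label{lem:double}
Let a method run independent rounds $j=0,1,\dots$ of at most $c2^j$ queries. If round $j$ finds $W$ with probability at least $3/4$ whenever $2^j\ge L_e$, then $\E N(W)\le6cL_e$. If these rounds find $W$ with certainty, then $N(W)\le4cL_e$.
\end{lemma}
\begin{proof}
Let $j_0$ be the first such round, so that $2^{j_0}<2L_e$. The rounds up to $j_0$ cost at most $2c2^{j_0}$. The later rounds add at most $\sum_{t\ge1}4^{-t}c2^{j_0+t}=c2^{j_0}$ in expectation.
\end{proof}

\begin{lemma}[best type]\label{lem:type}
If $s\le n$ or level $e$ is favorable, then $a_e$ is a type and $\pi_e(a_e)=1/L_e$.
\end{lemma}
\begin{proof}
Let $i=w-e$. The function $f(a)=\binom ai\binom{s-a}e$ on $\{0,\dots,s\}$ is positive exactly for $i\le a\le s-e$. For $i\le a<s-e$,
\begin{equation}\label{eq:f}
\frac{f(a+1)}{f(a)}=\frac{(a+1)(s-a-e)}{(a+1-i)(s-a)},
\end{equation}
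and this ratio is at least $1$ exactly when $w(a+1)\le i(s+1)$. The number $\min\{s,\lfloor i(s+1)/w\rfloor\}$ lies in $[i,s-e]$, so $f$ is nondecreasing up to it and nonincreasing afterward. Hence $a_e$ maximizes $f$ on $a\le\min(p,s)$. It remains to check that $a_e\ge s-n$, which is clear for $s\le n$. For a favorable level, it follows from $p\ge s-n$ and
\[
\frac{i(s+1)}w\ge\frac{(p+1)(s+1)}{k+2}=s+1-\frac{(n+1)(s+1)}{k+2}>s-n .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pool}]
By symmetry, $\Pr[W\subseteq T]$ depends only on the level of $W$. Let $x\in W\setminus P$ and $y\in P\setminus W$. Exchanging $x$ and $y$ maps the supersets of $W$ injectively to the supersets of $(W\setminus\{x\})\cup\{y\}$ and lowers no type. Removing a miss therefore never lowers the probability, and we may assume that $W$ has exactly $e$ misses.

Let $i=w-e$, $r=s-w$, $\xi=|T\cap P|-a_e$, and $M=1/\Pr[\xi=0]$. With $f$ as in Lemma~\ref{lem:type},
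\begin{equation}\label{eq:hit}
L_e\Pr[W\subseteq T]=\E\,\frac{f(a_e+\xi)}{f(a_e)}\ge\frac1M .
\end{equation}
We may therefore assume that $M>2$. Then $a_e<\min(p,s)$, so $a_e=\lfloor i(s+1)/w\rfloor$ and $e\ge1$. The matrix
\[
\begin{pmatrix}\alpha&\beta\\ \gamma&\delta\end{pmatrix}
=\begin{pmatrix}a_e+1&s-a_e\\ p-a_e&n-s+a_e+1\end{pmatrix}
\]
has positive integer entries, row sums $s+1$ and $k-s+1$, and column sums $p+1$ and $n+1$. For $0\le x\le\min(\beta,\gamma)$,
\[
t_x:=\frac{\Pr[\xi=x+1]}{\Pr[\xi=x]}=\frac{(\beta-x)(\gamma-x)}{(\alpha+x)(\delta+x)} ,
\]
and we put $t_x=0$ for larger $x$. The sequence $t_x$ is nonincreasing, and $M=1+t_0+t_0t_1+\cdots$. The level is favorable and $\alpha>i(s+1)/w$, so
\[
\Delta:=\alpha\delta-\beta\gamma=(k+2)\alpha-(s+1)(p+1)>0 .
\]
Hence $t_0<1$. Since $2<M\le1/(1-t_0)$, also $t_0>1/2$, and so $\Delta<\alpha\delta/2<\beta\gamma$.

\emph{The entries.} For an entry $X$, let $\Pi$ be the product of its row sum and its column sum. For $X\in\{\alpha,\delta\}$, we have $(k+2)X=\Pi+\Delta$ and $\Pi\ge\beta\gamma$. For $X\in\{\beta,\gamma\}$, we have $(k+2)X=\Pi-\Delta$ and $\Pi\ge\alpha\delta$. Every entry is thus within a factor of two of $\Pi/(k+2)$. With $\theta=(\bar p+1)/(k+2)$ and $h=\min(\alpha,\beta,\gamma,\delta)$, this gives
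\begin{equation}\label{eq:entries}
h\le2\theta\min(s+1,k-s+1)\le2\theta(\bar w+r+1),\qquad\min(\alpha,\beta)\ge\theta(s+1)/2 .
\end{equation}

\emph{The width of the pool.} The ratio $t_x/t_0$ is a product of four factors in $[0,1]$, one for each entry, and the factor of the smallest entry is at most $h/(h+x)$. Let $l=\lceil\sqrt h\rceil$. Bounding the first $l$ terms of $M$ by $1$ and the others by a geometric series with ratio $h/(h+l)$ gives
\[
M\le l+1+h/l\le4\sqrt h .
\]
Since $t_x$ is nonincreasing, $\Pr[\xi\ge x]\le M\Pr[\xi=x]$ for every $x\ge0$. For every integer $\ell\ge1$, it follows that
\begin{equation}\label{eq:width}
\Pr[\xi<\ell]\ge1-(1-1/M)^\ell\ge\frac\ell{M+\ell}.
\end{equation}

\emph{The range of efficient types.} Let $\alpha'=\alpha-i$, $\beta'=\beta+1-e$, and $h'=\min(\alpha',\beta')$. The value of $a_e$ gives $i<w\alpha/(s+1)$ and $e\le w(\beta+1)/(s+1)$. By \eqref{eq:entries}, the integer $h'$ therefore satisfies
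\begin{equation}\label{eq:hprime}
h'\ge\frac{r+1}{s+1}\min(\alpha,\beta)\ge\frac{\theta(r+1)}2,\qquad h'\ge1 .
\end{equation}
The inequality $wa_e\le i(s+1)$ is equivalent to $(\alpha-1)/(\beta+1)\ge(\alpha'-1)/\beta'$. For $0\le y<\beta'-1$, \eqref{eq:f} then gives
\[
\frac{f(a_e+y+1)}{f(a_e+y)}=\frac{\alpha+y}{\beta-y}\cdot\frac{\beta'-1-y}{\alpha'+y}
\ge\frac{\alpha'-1}{\alpha'+y}\cdot\frac{\beta'-1-y}{\beta'}\ge1-\frac{2(y+1)}{h'} .
\]
Let $\ell=\lceil\sqrt{h'}/2\rceil\le\beta'$. For every integer $0\le x<\ell$, multiplying these bounds yields $f(a_e+x)/f(a_e)\ge1-x(x+1)/h'\ge1/2$.

\emph{Comparison.} By \eqref{eq:hprime}, $3h'\ge1+\theta r$. Together with \eqref{eq:entries} and $\theta\le2\bar p/k$, this gives
\[
\frac h{h'}\le4+\frac{6\theta\bar w}{1+\theta r}\le4+\frac{12\,\bar p\bar w}{k+\bar pr}\le12\Lambda^2 .
\]
Hence $M/\ell\le8\sqrt{h/h'}\le28\Lambda$. By \eqref{eq:hit} and \eqref{eq:width}, $L_e\Pr[W\subseteq T]\ge\frac12(1+M/\ell)^{-1}\ge1/(60\Lambda)$.
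\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
The bounds on $\Gamma$ follow from (a), (b), and \eqref{eq:known}.

(a) Round $j$ has at most $182\Lambda2^j$ queries. Let $W$ lie in a level with $L_e\le2^j$. This level is favorable for $P$ or for $F\setminus P$. By Proposition~\ref{prop:pool}, each draw from the corresponding pool of round $j$ contains $W$ with probability at least $1/(60\Lambda2^j)$. The round fails with probability at most $\exp(-3/2)<1/4$, and Lemma~\ref{lem:double} gives $\E N(W)\le1092\,\Lambda L_e$.

(b) If $\Lambda\le100$, the claim follows from $R_e>L_e/2$, so let $\Lambda>100$. Draw a uniform $s$-set $T$, of type $a$, and a uniform $w$-subset $W$ of $T$. Then $W$ is a uniform group. Let $I=|W\cap P|$, let $u$ be the distribution of $I$, and let $u_a$ be its distribution given $a$. Both are hypergeometric, and $u_a$ has mean $aw/s$. With $J=\binom kw/\binom sw$, we have $\pi_{w-i}(a)=u_a(i)/(Ju(i))$. Using $\E[a(s-a)]=s(s-1)pn/(k(k-1))$, we obtain
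\[
\sigma^2:=\operatorname{Var}I=\frac{w(k-w)pn}{k^2(k-1)}\ge\frac{\bar p\bar w}{4k},\qquad
\eta^2:=\E\operatorname{Var}(I\mid a)=\frac{w(s-w)pn}{sk(k-1)}\le\frac{\bar p(s-w)}k .
\]
Thus $\sigma^2/(1+\eta^2)\ge(\Lambda^2-1)/4$.

Let $u$ attain its maximum $u^*$ at $i^*$. Since $u$ is log-concave, $u(i)/\Pr[I\ge i]$ is nondecreasing on the support and hence at least $u^*$ for $i\ge i^*$. The same holds for the lower tail. Consequently, $\Pr[|I-i^*|\ge x]\le(1-u^*)^x$ for $x\ge1$, and
\[
\sigma^2\le\E(I-i^*)^2\le\sum_{x\ge1}(2x-1)(1-u^*)^x\le2/(u^*)^2 .
\]

By Markov's inequality, $|I-aw/s|>2\eta$ with probability at most $1/4$. For each $a$, at most $4\eta+1$ integers lie within $2\eta$ of $aw/s$, and those with $u_a(i)<1/(16\eta+4)$ have total conditional probability at most $1/4$. With probability at least $1/2$, therefore, $u_a(I)\ge1/(16\eta+4)$, and then
\[
L_{w-I}\le\frac{Ju(I)}{u_a(I)}\le\frac{\sqrt2\,(16\eta+4)}\sigma\,J\le\frac{24\sqrt{1+\eta^2}}\sigma\,J\le\frac{48\,J}{\sqrt{\Lambda^2-1}} .
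\]
At least half of all groups thus lie in levels with $L_e\le48J/\sqrt{\Lambda^2-1}$. A query contains at most a share $2/J$ of these groups. By Lemma~\ref{lem:known}(a), one of them has expected cost more than $J/4\ge L_e\sqrt{\Lambda^2-1}/192\ge\Lambda L_e/200$.

(c) By the proof of (a) and the Stein--Lov\'asz theorem, applied to each of the two pools of round $j$, at most $120\lambda\Lambda2^j$ queries cover all levels with $L_e\le2^j$. Lemma~\ref{lem:double} gives the cost $480\lambda\Lambda L_e$. With (b) and \eqref{eq:known}, this gives the two general bounds on $\Gd$.

Let $r=s-w$. There is a constant $c_r$ such that $\cov(v,b,t)\le c_r\binom vt/\binom bt$ whenever $0\le t\le b\le v$ and $b-t\le r$ \citep[Theorem~1.2 and Lemma~2.3, stated there for the complements of the blocks]{Pikhurko}. Let $a$ maximize $\pi_e$. The nonnegative numbers $a-(w-e)$ and $s-a-e$ add up to $r$. Taking all unions of a block in $P$ and a block in $F\setminus P$ therefore gives
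\[
D_e\le\cov(p,a,w-e)\,\cov(n,s-a,e)\le c_r^2L_e .
\]
By (b), $\Gd\ge\Lambda/(200c_r^2)$. For the upper bound, a query contains groups from at most $r+1$ levels, so $\sum_eL_e\pi_e(a)\le r+1$ for every type $a$. Average this inequality over each pool of round $j$. Every level with $L_e\le2^j$ has $\E\pi_e(a)\ge1/(60\Lambda2^j)$ for one of the pools, so the values $L_e$ of these levels sum to at most $120(r+1)\Lambda2^j$. Let round $j$ query a minimum covering of each of these levels. Lemma~\ref{lem:double} then gives $\Gd\le480(r+1)c_r^2\Lambda$.
\end{proof}

\section{The Range without a Price}\label{app:free}

\begin{lemma}[fallback]\label{lem:fallback}
Let two independent methods have costs $N_1$ and $N_2$ on a group, and let $0<\delta\le1$. Let $G$ be an event that is determined by the first method and has probability at least $1-\delta^2$. Inserting one query of the second method after every $\lceil1/\delta\rceil$ queries of the first gives expected cost at most $(1+\delta)\E[N_1\mathbf 1_G]+3\delta\,\E N_2$.
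\end{lemma}
\begin{proof}
The cost is at most $(1+\delta)N_1$ and at most $3N_2/\delta$. Use the first bound on $G$ and the second on its complement, which is independent of $N_2$.
\end{proof}

\begin{lemma}[consecutive levels]\label{lem:growth}
Let $p=w$, $s<n$, and $1\le e\le w$. Then
\[
L_{e-1}\le\frac{\max(2s,4e^2)}{n-e+1}\,L_e,\qquad D_{e-1}\le\frac{es}{n-s}\,D_e .
\]
\end{lemma}
\begin{proof}
Let $a=a_e$, which maximizes $\pi_e$ by Lemma~\ref{lem:type}. If $a=w$, then
\[
\frac{\pi_{e-1}(w)}{\pi_e(w)}=\frac{n-e+1}{s-w-e+1}\ge\frac{n-e+1}s .
\]
If $a<w$ and $e<w$, then $(a+1)/(s-a)>(w-e)/e\ge1/e$, and
\[
\frac{\pi_{e-1}(a+1)}{\pi_e(a)}=\frac{(a+1)(n-e+1)}{(s-a)\,e}\ge\frac{n-e+1}{e^2}.
\]
If $e=w$, then $a=0$. With $b=\min(w,\lceil s/(2w)\rceil)$,
\[
\frac{\pi_{w-1}(b)}{\pi_w(0)}=\frac{b\,(n-w+1)}{ws}\cdot\frac{\binom{s-b}{w-1}}{\binom{s-1}{w-1}}\ge\frac{n-w+1}{\max(2s,4w^2)},
\]
because the ratio of binomial coefficients is at least $1-(b-1)(w-1)/(s-1)\ge1/2$ by the union bound. This proves the first inequality.

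For the second, take $D_e$ queries that cover level $e$. Fix distinct $y_1,\dots,y_e\in P$, and draw distinct $x_1,\dots,x_e\in F\setminus P$ uniformly. For all $j,l\le e$ and every one of these queries $T$ that contains $x_1,\dots,x_j$, form the set $(T\setminus\{x_j\})\cup\{y_l\}$. These sets have at most $s$ families, and their expected number is at most $eD_e\sum_{j\ge1}(s/n)^j=esD_e/(n-s)$. They cover level $e-1$ for every outcome. Indeed, a group $W$ of that level omits only $e-1$ families of $P$, so it contains some $y_l$. It also omits some $x_j$, and we take the least such $j$. The group $(W\setminus\{y_l\})\cup\{x_j\}$ has $e$ misses and contains $x_1,\dots,x_j$. If $T$ covers it, then $(T\setminus\{x_j\})\cup\{y_l\}$ contains $W$.
\end{proof}

\begin{lemma}[conflicting levels]\label{lem:conflict}
Let $L=L_e$ and $L'=L_{e'}\le2^{-10}L$, and suppose that every type $a$ satisfies $L\pi_e(a)\le2^{-10}$ or $L'\pi_{e'}(a)\le2^{-10}$. Then $\Gamma\ge1+L'/(8L)$.
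\end{lemma}
\begin{proof}
Let $N$ and $N'$ be the costs of a method on uniform groups of levels $e$ and $e'$. By \eqref{eq:known}, it suffices to consider methods with $\E N\le2L$ and $\E N'\le2L'$. With $t=\lfloor4L'\rfloor$ and $t'=\lfloor128L\rfloor$, Markov's inequality and the union bound give
\[
\Pr[N'\le t]\ge\tfrac12,\qquad\Pr[N>t']\le\tfrac1{64},\qquad\Pr[N\le t]\le t/L\le\tfrac1{256}.
\]
Among the first $t$ queries, mark those whose type has $L'\pi_{e'}(a)>2^{-10}$, and let $X\le t$ be their number. Then $\frac12\le\E X/L'+4\cdot2^{-10}$, so $\E X\ge L'/4$.

Move the marked queries to the end of the first $t'$ positions, and keep the order of the others. If $t<N\le t'$, the cost $N$ falls by $X$. It can rise only if the group lies in a marked query, and then by at most $t'$. This happens with probability at most $2^{-10}\E X/L$. The expected saving is therefore at least
\[
\E X-t\bigl(\tfrac1{64}+\tfrac1{256}\bigr)-\tfrac18\E X\ge\tfrac7{32}L'-\tfrac5{64}L'>\tfrac18L' .
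\]
The new method still has average cost at least $R_e$ by Lemma~\ref{lem:known}(c). Hence $\E N\ge R_e+L'/8\ge(1+L'/(8L))R_e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
(a) Here $s<n$ and $n-e+1\ge k/2$, so Lemma~\ref{lem:growth} gives $L_{e-1}\le8\varepsilon L_e\le L_e/2$ for $1\le e\le m$. Let $K=\lceil2\log_2(1/\varepsilon)\rceil$. For $e=0,\dots,m$ in turn, the first method makes $K\lceil2L_e\rceil$ queries of the method of Lemma~\ref{lem:known}(c) for level $e$, and it then continues arbitrarily. For a group with $e\le m$ misses, let $G$ be the event that the queries for level $e$ find it. Then $\Pr[G]\ge1-\varepsilon^2$ and
\[
\E[N_1\mathbf 1_G]\le R_e+3K\sum_{e'<e}L_{e'}\le R_e+48K\varepsilon L_e .
\]
In its round $j$, the second method draws $\lceil2L_e\rceil$ samples for every level $e\le m$ with $L_e\le2^j$. The round has at most $6\cdot2^j$ queries, so $\E N_2\le36L_e$ by Lemma~\ref{lem:double}. Lemma~\ref{lem:fallback} with $\delta=\varepsilon$ and the inequality $L_e<2R_e$ give the claim.

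(b) Query minimum coverings of levels $0,1,2,\dots$ in turn. By Lemma~\ref{lem:growth}, the cost on level $e$ is at most $D_e\sum_{t\ge0}(es/(n-s))^t$.

(c) If $w^2/k\to0$, apply (a) with $m=w$. Otherwise, pass to a subsequence on which $y=w^2/(k+1)$ is bounded below by a positive constant. Let
\[
i=\lceil y\rceil,\qquad d=\lceil2^{21}\sqrt i\,\rceil,\qquad j=i+2d .
\]
Then $d^2=O(y)$ and $j=O(y)$. Since $s=o(k)$, for large $k$ we have $s\le n$, $j\le w/2$, and $j(s+1)/w\le w$. We apply Lemma~\ref{lem:conflict} to the levels $w-i$ and $w-j$.

Write $(a)_x$ for the falling factorial, and let $\psi_x(a)=(a)_x(s-a)_{w-x}$ and $\Psi_x=\max_{0\le a\le w}\psi_x(a)$. Then
\[
L_{w-x}=(w)_x(n)_{w-x}/\Psi_x,\qquad L_{w-x}\,\pi_{w-x}(a)=\psi_x(a)/\Psi_x .
\]
For $x\le j$, Lemma~\ref{lem:type} shows that $\lfloor x(s+1)/w\rfloor$ maximizes $\psi_x$. We use the identity $(s-a)\psi_{x+1}(a+1)=(a+1)\psi_x(a)$ twice, once with $a$ the maximizer of $\psi_x$ and once with $a+1$ the maximizer of $\psi_{x+1}$. For $x<j$, this gives
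\begin{equation}\label{eq:Psi}
\frac x{w-x}\le\frac{\Psi_{x+1}}{\Psi_x}\le\frac{x+1}{w-x-1}.
\end{equation}
Hence $\varphi(x)\le L_{w-x}/L_{w-x-1}\le\varphi(x+1)$, where $\varphi(x)=x(n-w+x+1)/(w-x)^2$. We have $\varphi(y)=1$. For $y\le x\le w/2$, both $(n-w+x+1)/(n-w+y+1)$ and $(w-y)/(w-x)$ lie in $[1,x/y]$, so $x/y\le\varphi(x)\le(x/y)^4$. It follows that
\[
2^{10}\le\frac{d^2}i\le\prod_{x=i}^{j-1}\frac xi\le\frac{L_{w-i}}{L_{w-j}}\le\Bigl(\frac jy\Bigr)^{8d}\le\exp\Bigl(\frac{8d(2d+1)}y\Bigr)=O(1).
\]
By \eqref{eq:Psi} again,
\[
\frac{\Psi_i\Psi_j}{\Psi_{i+d}^2}\ge\prod_{t=0}^{d-1}\frac{i+d+t}{i+t+1}\ge1+\frac{d(d-1)}{i+d}\ge\frac{d^2}{i+d}\ge2^{20}.
\]
Falling factorials are log-concave in their length, so $\psi_i(a)\psi_j(a)\le\psi_{i+d}(a)^2\le2^{-20}\Psi_i\Psi_j$ for every type $a$. One of the ratios $\psi_i(a)/\Psi_i$ and $\psi_j(a)/\Psi_j$ is thus at most $2^{-10}$. Lemma~\ref{lem:conflict} shows that $\Gamma$ is bounded away from $1$ on the subsequence.
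\end{proof}

\section{The Randomized Constant}\label{app:const}

The following lemma is known \citep{Kuzjurin}. For completeness, we derive it from R\"odl's theorem with the affine coverings of \citet{GKPS}.

\begin{lemma}[coverings with growing blocks]\label{lem:cover}
For fixed $e\ge1$, $\cov(v,b,e)=(1+o(1))\binom ve/\binom be$ as $v/b\to\infty$, uniformly in $b\ge e$.
\end{lemma}
\begin{proof}
The lower bound follows by counting. By passing to subsequences, we may assume that $b$ is constant, which is the case of \citet{Rodl}, or that $b\to\infty$. In the second case, the prime number theorem gives a prime $q\ge(1+b^{-1/4})v/b$ with $q=(1+o(1))v/b$. Map the $v$ points independently and uniformly to $\mathbb F_q^e$. The preimages of the $(1+o(1))q^e$ affine hyperplanes cover all $e$-sets. The size $X$ of a preimage is binomial with mean at most $b/(1+b^{-1/4})$, so $\Pr[X>b]\to0$ and $\E(X/b)^{2e}=O(1)$. If $X>b$, split the preimage into at most $4eX/b$ parts of at most $b/e$ points, and replace it by the unions of $e$ parts. By the Cauchy--Schwarz inequality, this adds $o(1)$ sets per hyperplane in expectation. Some outcome therefore has at most $(1+o(1))(v/b)^e\le(1+o(1))\binom ve/\binom be$ sets.
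\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
The slopes of $\Phi_\kappa$ are positive and nondecreasing, so
\begin{equation}\label{eq:Phi}
\Phi_\kappa(q)=\int_0^\infty\bigl(q-1+S_\kappa(z)\bigr)^+dz .
\end{equation}

(a) Take a deterministic sequence that covers level $e$. For each $e$-set $Y\subseteq F\setminus P$, list the sets $T\cap P$ of the queries $T\supseteq Y$ in order, and drop those that contain no new $(w-e)$-subset. This gives an ordered cover $\kappa(Y)$. A query of type $a$ contains $\binom{s-a}e$ sets $Y$, so it contributes total weight at most $1$ to these covers. If the first $t$ queries contain the share $q_Y$ of the groups with $W\setminus P=Y$, then
\begin{equation}\label{eq:charge}
t\ge\sum_Y\Phi_{\kappa(Y)}(q_Y).
\end{equation}
Let $S$ be the average of the functions $S_{\kappa(Y)}$, and let $t(q)$ be the least number of initial queries that contain a share at least $q$ of the level. By \eqref{eq:Phi}, \eqref{eq:charge}, and Jensen's inequality, $t(q)\ge\binom ne\int_0^\infty(q-1+S(z))^+dz$. The average cost is therefore
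\[
\int_0^1t(q)\,dq\ge\binom ne\int_0^\infty\frac{S(z)^2}2\,dz\ge\rho_e\binom ne ,
\]
and Lemma~\ref{lem:known}(c) gives the first inequality.

Let $z_0=L_e/\binom ne$. Since $s\le n$, the size $a$ of every member of an ordered cover is a type. The weight of that member, divided by the share that it adds, is at least $1/(\pi_e(a)\binom ne)\ge z_0$. Every slope of $\Phi_\kappa$ is a weighted average of such ratios, so $S_\kappa=1$ on $[0,z_0)$ and $\rho_e\ge z_0/2$. Equality holds exactly when some $\Phi_\kappa$ has slope $z_0$ throughout, that is, when $v_e=z_0$.

(b) Taking $q_Y=1$ in \eqref{eq:charge} gives $D_e\ge v_e\binom ne$. Conversely, join each member $A$ of a cover of weight $v_e$ with every block of a minimum covering of the $e$-subsets of $F\setminus P$ by $(s-|A|)$-sets. By Lemma~\ref{lem:cover}, this takes $(1+o(1))v_e\binom ne$ queries.

For $R_e$, let $\mu$ attain $\rho_e$, and let $S=\sum_\kappa\mu_\kappa S_\kappa$ and $b=\lceil\sqrt{sn}\rceil$. Both $b/s$ and $n/b$ tend to infinity. By Lemma~\ref{lem:cover}, the $e$-subsets of $F\setminus P$ are covered by $H=(1+o(1))\binom ne/\binom be$ blocks of $b$ families, and $H\to\infty$. Independently for each block $B$, draw $\kappa$ from $\mu$ and apply a uniform permutation of $P$ to it. The breakpoints of $\Phi_\kappa$ cut $\kappa$ into runs of consecutive members, with strictly increasing slopes. A run of slope $z$ that adds the share $q$ has weight $qz$.

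The \emph{job} of a run queries $A\cup V$ for every member $A$ of the run and every $V$ in a minimum covering of the $e$-subsets of $B$ by $(s-|A|)$-sets. By Lemma~\ref{lem:cover}, there is a number $U=(1+o(1))\binom be$ such that each job has at most $U$ times as many queries as its run has weight. Execute all jobs in the order of increasing slope, and break ties by a uniform order of the blocks.

Fix a group $W$ of level $e$ and a block $B\supseteq W\setminus P$. Consider the first run of $B$ with a member that contains $W\cap P$, and let $Z$ be its slope. Its job finds $W$. Because of the uniform permutation, $\Pr[Z>z]=S(z)$. The runs of $B$ up to and including this one have weight at most $Z$. Let $Z'$ be an independent copy of $Z$. For every other block, the runs that precede this one have expected weight
\[
\E\bigl[Z'\bigl(\mathbf 1_{Z'<Z}+\tfrac12\mathbf 1_{Z'=Z}\bigr)\bigr]=\tfrac12\E\min(Z,Z')=\tfrac12\int_0^\infty S(z)^2dz=\rho_e .
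\]
Let $\delta=H^{-1/5}$ and $G=\{Z\le2\rho_e\delta^{-4}\}$. Since $S$ is nonincreasing, $zS(z)^2\le2\rho_e$, so $\Pr[G]\ge1-\delta^2$. The cost $N_1$ of this method satisfies
\[
\E[N_1\mathbf 1_G]\le U\rho_e(H+2\delta^{-4})=(1+o(1))\,\rho_e\binom ne .
\]
Independent samples for level $e$ have expected cost $L_e$, which is at most $2\rho_e\binom ne$ by (a). Lemma~\ref{lem:fallback} now gives $R_e\le(1+o(1))\rho_e\binom ne$. All error terms depend only on $e$ and $s/n$.

For $p=w$, the condition $s/n\to0$ gives $s/k\to0$. The methods of Theorem~\ref{thm:free}(a), with $m=\min(w,\lfloor k^{1/4}\rfloor)$, and of Theorem~\ref{thm:free}(b) then attain both costs for every fixed $e$.

(c) Members with one, two, and three families have weights $\frac1{10}$, $\frac16$, and $\frac13$. Hence $z_0=\frac14$ and $v_2=\frac16+\frac1{10}=\frac4{15}$. For every ordered cover,
\[
\int_0^{3/10}S_\kappa(z)\,dz=\int_0^1\min\bigl(\Phi_\kappa'(q),\tfrac3{10}\bigr)dq=\min_j\bigl(c_j+\tfrac3{10}(1-q_j)\bigr)\ge\tfrac4{15},
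\]
because each term of the minimum is the weight of the cover that completes the first $j$ members by singletons. Every mixture $S$ equals $1$ on $[0,\frac14)$, so $\int_{1/4}^{3/10}S\ge\frac1{60}$. The Cauchy--Schwarz inequality gives $\int_0^\infty S^2\ge\frac14+20\cdot\frac1{60^2}=\frac{23}{90}$. A pair followed by the remaining singleton has $S_\kappa=\frac13$ on $[\frac14,\frac3{10})$ and $S_\kappa=0$ afterward, so it attains this value. Hence $\rho_2=\frac{23}{180}$.
\end{proof}

\end{document}
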